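# A Short Proof of Asymptotic Normality for Mode Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the asymptotic normality theorem of Kemp and Santos Silva for kernel mode regression. As in their paper, the data are iid, the conditional density is smooth with a unique non-degenerate mode, and the estimator is a global maximizer over a compact set with the true value in its interior. A single second-moment bound replaces both the preliminary consistency theorem and the uniform convergence of the Hessian. Our assumptions are implied by theirs. In particular, we need only three moments of the regressors, two bounded and square-integrable derivatives of the kernel, and a bandwidth with $n\delta_n^5\to\infty$ and $n\delta_n^7\to0$.

*JEL classification code:* C13, C14.

*Key words:* Conditional mode, Contraction principle, Kernel estimation, Quadratic approximation.

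## 1. INTRODUCTION

A mode can be estimated by maximizing a kernel estimate of the density (Parzen, 1962, and Eddy, 1980). Lee (1989, 1993) brought this idea to linear regression with a fixed bandwidth. Kemp and Santos Silva (2010, 2012) let the bandwidth vanish, which allows for errors that are both skewed and heteroskedastic. Their central result, Theorem 2 of the 2010 paper, is that the resulting estimator is asymptotically normal. We refer to that paper as KSS.

The objective function is not concave, and its summands grow sharper as the sample increases. A proof must therefore exclude distant maxima and also control the curvature near the true parameter. KSS do this with two uniform laws of large numbers.

In this paper we show that one inequality does both jobs. After the linear term is removed from the rescaled objective function, its random fluctuation over a ball of radius $\rho$ has expectation at most a vanishing multiple of $\rho^{3/2}$, for every $\rho>0$. The population objective falls like $\rho^2$, and the theorem follows. No grid, exponential inequality, truncation, or prior proof of consistency is involved, and the only probabilistic limit theorem we quote is Liapunov's. We obtain all of Theorem 2 of KSS, under weaker conditions on the regressors, the kernel, and the bandwidth.

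Section 2 discusses earlier proofs and the ideas we borrow. Section 3 states the assumptions and the theorem, and Section 4 concludes. The complete proof is in the Appendix.

## 2. HESSIAN AND THIRD-ORDER EXPANSIONS

Following Parzen (1962), KSS expand the first-order condition by the mean value theorem. This requires consistency, which they derive from uniform convergence of the objective function (their Lemmas 1 and 2). It also requires uniform convergence of the Hessian (their Lemma 4). Each uniform law is proved by a four-term decomposition, a shrinking grid, and Bernstein's inequality. For the Hessian, the regressors must also be truncated. The truncation accounts for their assumption of more than five moments, and the union bound over the grid accounts for the $\sigma>0$ in their bandwidth condition $n\delta_n^{5+\sigma}\to\infty$.

Yao and Li (2014), and Yao and Xiang (2016) in a nonparametric setting, use a Gaussian kernel and expand the objective function to third order. The condition $n\delta_n^5\to\infty$ already appears in the first of these papers. However, this approach shows that some local maximizer is well behaved, which leaves the global maximizer to be dealt with. Nor does it cover the kernels of KSS as it stands: their third derivative is only assumed bounded, and the resulting bound on the normalized remainder is of order $(n\delta_n^{11})^{-1/2}$, which diverges. Related work treats vector responses and dependent data (Kemp, Parente and Santos Silva, 2020), learning rates (Feng, Fan and Suykens, 2020), and the choice of kernel (Yamasaki and Tanaka, 2023).

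The devices we use are classical. Eddy (1980) approximated the rescaled objective function by a random parabola in the case without regressors. Removing the linear term and comparing the estimator with the maximizer of a quadratic follows Pollard (1985) and van der Vaart (1998, Theorem 5.23), and our sum over radii is a variant of Lemma 4.1 of Kim and Pollard (1990). We also use symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1) and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), a familiar pair for losses that depend on a linear index (see van de Geer, 2008). Both are proved below in a few lines, the second by the argument of Meir and Zhang (2003).

Our contribution is to apply contraction to the linearization remainder, with the observation-specific Lipschitz constants in (11) and (12) below. We are not aware of an earlier proof of the theorem along these lines.

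## 3. A GLOBAL APPROXIMATION FOR MODE REGRESSION

### 3.1. Motivation

Each observation enters the objective function through the scalar index $x_i'\beta$. For sums of this kind, the contraction principle allows every term to be replaced by a linear function whose slope is that term's Lipschitz constant. The supremum of a linear function over a ball is the radius times a Euclidean norm, so only a variance remains to be computed. For the linearization remainder, the Lipschitz constants are increments of the first derivative of the kernel, and the Cauchy–Schwarz inequality is enough to control them.

### 3.2. Model Framework

The observations satisfy

$$y_i=x_i'\beta_0+\varepsilon_i\qquad(i=1,\ldots,n),$$

with $x_i\in R^p$. Given a kernel $K$ and a non-stochastic bandwidth $\delta_n>0$, let

$$Q_n(\beta)=\frac{1}{n\delta_n}\sum_{i=1}^nK\left(\frac{y_i-x_i'\beta}{\delta_n}\right),\qquad \beta\in R^p.$$

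The estimator $\hat\beta_n$ is any measurable maximizer of $Q_n$ over the parameter space $B$. We write $(\varepsilon,x)$ for a generic observation and $|\cdot|$ for the Euclidean norm.

### 3.3. Asymptotic Results

We work under the following conditions.

**C1** *Sampling*

The pairs $(\varepsilon_i,x_i)$ are iid.

**C2** *Parameter Space*

$B\subset R^p$ is compact and has $\beta_0$ as an interior point.

**C3** *Regressors*

(i) $\mathrm E|x|^3<\infty$.

(ii) $\Pr\{x'b=0\}<1$ for every $b\ne0$.

**C4** *Conditional Density*

Given $x$, the error has a density $f(e|x)$ with three derivatives $f^{(j)}(e|x)$ in $e$, such that:

(i) $f$, $f^{(1)}$, $f^{(2)}$ and $f^{(3)}$ are bounded uniformly in $(e,x)$.

(ii) With probability one, $f(e|x)<f(0|x)$ for all $e\neq0$.

(iii) $B_0=\mathrm E[f^{(2)}(0|x)xx']$ is negative definite.

**C5** *Kernel*

$K$ is twice differentiable and:

(i) $K$, $K'$ and $K''$ are bounded.

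(ii) $\int K(u)\,du=1$, $\int uK(u)\,du=0$, and $\int u^2|K(u)|\,du<\infty$.

(iii) $M_1=\int K'(u)^2du$ and $M_4=\int K''(u)^2du$ are finite.

**C6** *Bandwidth*

$n\delta_n^5\to\infty$ and $n\delta_n^7\to0$.

All six conditions follow from Assumptions A1–A6 and B1–B5 of KSS. Condition C1 is their A1, C2 combines A2 and B2, and C4 follows from A4 and B3. Condition C3 relaxes A3 and B1 by asking for three moments in place of $5+\xi$. Condition C5 relaxes A5 and B4 by dropping the third derivative of $K$. Finally, C6 relaxes A6 and B5 by dropping $\sigma$.

**Theorem 1** *Under Assumptions C1–C6, and hence under Assumptions A1–A6 and B1–B5 of KSS:*

$$(n\delta_n^3)^{1/2}\left(\hat\beta_n-\beta_0\right)\xrightarrow{D}\mathcal N\left[0,\;B_0^{-1}A_0B_0^{-1}\right],\tag{1}$$

*where $A_0=M_1\mathrm E[f(0|x)xx']$. Moreover:*

$$A_0=\lim_{n\to\infty}\mathrm{Var}\left[(n\delta_n^3)^{1/2}\frac{\partial Q_n(\beta_0)}{\partial\beta}\right],\qquad B_0=\lim_{n\to\infty}\mathrm E\left[\frac{\partial^2Q_n(\beta_0)}{\partial\beta\,\partial\beta'}\right].\tag{2}$$

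Since $n\delta_n^3\to\infty$, consistency under C1–C6 is a consequence of (1).

## 4. CONCLUDING REMARKS

Under C1–C6, one bound on the linearization remainder gives the consistency, the rate, and the limiting distribution of the mode regression estimator. KSS have two companion results, on consistency for a wider class of bandwidths and densities (their Theorem 1) and on estimation of the covariance matrix (their Theorem 3). We neither use nor reprove these. Our symmetrization step relies on independence, and it would be of interest to find an equally short argument for dependent data.

## APPENDIX

We write $\delta=\delta_n$ and set

$$r=(n\delta^3)^{-1/2},\qquad\lambda=r/\delta=(n\delta^5)^{-1/2},\qquad u_i=\varepsilon_i/\delta.$$

By C6, $\delta$, $r$ and $\lambda$ tend to zero. The letter $C$ denotes finite constants that depend only on $K$ and the distribution of $(\varepsilon,x)$. Note that $\delta^2\lambda=(n\delta)^{-1/2}$, and that the density of $u_i$ given $x_i$ is $\delta f(\delta u|x_i)\le C\delta$.

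### A.1 Proof of Theorem 1

Define the rescaled objective function and its gradient at zero by

$$V_n(t)=r^{-2}\left[Q_n(\beta_0+rt)-Q_n(\beta_0)\right]=\delta^2\sum_{i=1}^n\left[K(u_i-\lambda x_i't)-K(u_i)\right],$$

$$Z_n=r^{-1}\frac{\partial Q_n(\beta_0)}{\partial\beta}=-(n\delta)^{-1/2}\sum_{i=1}^nK'(u_i)x_i,$$

and let

$$R_n(t)=V_n(t)-t'Z_n,\qquad D(b)=\mathrm E\left[f(x'b|x)-f(0|x)\right].$$

Lemma 1 below proves (2), shows that $Z_n\xrightarrow{D}\mathcal N[0,A_0]$, and evaluates $\mathrm ER_n$. Lemma 2 bounds $R_n-\mathrm ER_n$. Together they give random variables $\eta_n=W_n+C\delta=o_p(1)$ such that

$$\left|V_n(t)-t'Z_n-r^{-2}D(rt)\right|\le\eta_n\left(1+|t|^2\right)\quad\text{for all }t\in R^p.\tag{3}$$

We deduce (1) from these facts.

First, C4(ii) gives $f^{(1)}(0|x)=0$ almost surely. By Taylor's theorem, C3(i) and C4(i),

$$\left|D(b)-\tfrac12b'B_0b\right|\le C|b|^3.\tag{4}$$

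The function $D$ is continuous by dominated convergence, and it is negative for $b\ne0$ by C3(ii) and C4(ii). Using (4) and C4(iii) near zero, and compactness elsewhere, we obtain $c>0$ such that $D(b)\le-c|b|^2$ whenever $\beta_0+b\in B$.

Second, let $\hat t=(\hat\beta_n-\beta_0)/r$. Because $\hat\beta_n$ is a maximizer, (3) gives

$$0\le V_n(\hat t)\le|Z_n||\hat t|-c|\hat t|^2+\eta_n\left(1+|\hat t|^2\right).$$

When $\eta_n\le c/2$, this implies $|\hat t|^2\le1+2|Z_n||\hat t|/c$, and so $|\hat t|\le1+2|Z_n|/c$. Hence $\hat t=O_p(1)$.

Third, let $\tilde t=-B_0^{-1}Z_n$, which is also $O_p(1)$. By (3) and (4), $V_n(t)=t'Z_n+\frac12t'B_0t+o_p(1)$ at both $t=\hat t$ and $t=\tilde t$. By C2, $\beta_0+r\tilde t\in B$ with probability tending to one, and on that event

$$0\le V_n(\hat t)-V_n(\tilde t)=\tfrac12(\hat t-\tilde t)'B_0(\hat t-\tilde t)+o_p(1).$$

Since $B_0$ is negative definite, $\hat t=-B_0^{-1}Z_n+o_p(1)$, and (1) follows. It remains to prove the two lemmas.

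**Lemma 1** *Under Assumptions C1–C6, the limits in (2) hold, $Z_n\xrightarrow{D}\mathcal N[0,A_0]$, and:*

$$\left|\mathrm ER_n(t)-r^{-2}D(rt)\right|\le C\delta|t|^2\quad\text{for all }t\in R^p.\tag{5}$$

**Proof.** Consider the smoothed density

$$f_n(s|x)=\int\delta^{-1}K\left(\frac{e-s}{\delta}\right)f(e|x)\,de=\int K(u)f(s+\delta u|x)\,du.$$

By C4(i) and C5, both integrals can be differentiated twice under the integral sign. Thus, for $j=0,1,2$,

$$f_n^{(j)}(s|x)=\frac{(-1)^j}{\delta^{j+1}}\,\mathrm E\left[K^{(j)}\left(\frac{\varepsilon-s}{\delta}\right)\Big|\,x\right]=\int K(u)f^{(j)}(s+\delta u|x)\,du.\tag{6}$$

Expand the last integrand in $\delta u$. Since $f^{(1)}(0|x)=0$ and $f^{(3)}$ is bounded, C5(ii) gives, almost surely and for all $s$,

$$\left|f_n^{(1)}(0|x)\right|\le C\delta^2,\qquad\left|f_n^{(2)}(s|x)-f^{(2)}(s|x)\right|\le C\delta.\tag{7}$$

First, by (6) the expected Hessian in (2) equals $\mathrm E[f_n^{(2)}(0|x)xx']$, which tends to $B_0$ by (7).

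Second, put $g=f_n-f$. By (6) and $f^{(1)}(0|x)=0$,

$$\mathrm ER_n(t)-r^{-2}D(rt)=r^{-2}\,\mathrm E\left[g(rx't|x)-g(0|x)-(rx't)\,g^{(1)}(0|x)\right].$$

As $|g^{(2)}|\le C\delta$, Taylor's theorem gives (5).

Third, we treat the score by Liapunov's theorem, as KSS do. By (6), (7) and C6,

$$|\mathrm EZ_n|=r^{-1}\left|\mathrm E[f_n^{(1)}(0|x)x]\right|\le C(n\delta^7)^{1/2}\to0.$$

Dominated convergence then gives

$$\mathrm{Var}(Z_n)=\mathrm E\left[xx'\int K'(u)^2f(\delta u|x)\,du\right]-n^{-1}(\mathrm EZ_n)(\mathrm EZ_n)'\to A_0.$$

The limit is positive definite by C3(ii), because $M_1>0$ and $f(0|x)>0$ almost surely. Finally, $\int|K'|^3\le M_1\sup|K'|<\infty$, so the third absolute central moments of the summands of $Z_n$ add up to at most

$$8n(n\delta)^{-3/2}\,\mathrm E\left[|K'(u_1)|^3|x_1|^3\right]\le C(n\delta)^{-1/2}\to0.$$

Liapunov's theorem, applied to each linear combination of $Z_n$, completes the proof. ■

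**Lemma 2** *Under Assumptions C1–C6, there are random variables $W_n\ge0$ with $\mathrm EW_n\le C\lambda^{1/2}$ such that:*

$$|R_n(t)-\mathrm ER_n(t)|\le W_n\left(1+|t|^2\right)\quad\text{for all }t\in R^p.\tag{8}$$

**Proof.** Let $S(\rho)=\sup_{|t|\le\rho}|R_n(t)-\mathrm ER_n(t)|$. It suffices to show that

$$\mathrm ES(\rho)\le C\lambda^{1/2}\rho^{3/2}\quad\text{for all }\rho>0.\tag{9}$$

Indeed, $W_n=\sum_{j\ge0}4^{1-j}S(2^j)$ then has expectation at most $C\lambda^{1/2}\sum_{j\ge0}2^{-j/2}$. Given $t$, the least $j\ge0$ with $|t|\le2^j$ satisfies $4^{j-1}\le1+|t|^2$. Since $S(2^j)\le4^{j-1}W_n$, this gives (8).

Now fix $\rho$. Suprema over $t$ and $w$ below are taken over the closed ball of radius $\rho$, and they are measurable by continuity.

First, we find Lipschitz constants for the summands of $R_n$. For $a\ge0$, let $m(u,a)=\sup_{|v|\le a}|K'(u-v)-K'(u)|$. The function $v\mapsto[K'(u-v)-K'(u)]^2$ is Lipschitz and vanishes at zero, so integrating its derivative gives

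$$m(u,a)^2\le2\int_{-a}^a|K'(u-v)-K'(u)|\,|K''(u-v)|\,dv.$$

Integrate over $u$ and apply the Cauchy–Schwarz inequality for each $v$ to obtain

$$\int m(u,a)^2du\le8(M_1M_4)^{1/2}a.\tag{10}$$

We have $R_n(t)=\sum_{i=1}^nh_i(t)$, where

$$h_i(t)=\delta^2\left[K(u_i-\lambda x_i't)-K(u_i)+\lambda K'(u_i)x_i't\right].$$

By the mean value theorem in the scalar $x_i't$, for $t$ and $w$ in the ball,

$$|h_i(t)-h_i(w)|\le\ell_i\,|x_i'(t-w)|,\qquad\ell_i=(n\delta)^{-1/2}m(u_i,\lambda\rho|x_i|).\tag{11}$$

The conditional density of $u_i$ is at most $C\delta$, so (10) gives $\mathrm E[\ell_i^2\mid x_i]\le Cn^{-1}\lambda\rho|x_i|$. By C3(i),

$$\sum_{i=1}^n\mathrm E\left[\ell_i^2\,|x_i|^2\right]\le C\lambda\rho.\tag{12}$$

Second, we symmetrize. Let $h_i^*$ be computed from an independent copy of the sample, and let $\sigma_1,\ldots,\sigma_n$ be independent fair signs, independent of both samples. The differences $h_i-h_i^*$ are independent and symmetric, so multiplying them by the signs leaves their joint law unchanged. By Jensen's inequality,

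$$\mathrm E\sup_t\left[R_n(t)-\mathrm ER_n(t)\right]\le\mathrm E\sup_t\sum_{i=1}^n\sigma_i\left[h_i(t)-h_i^*(t)\right]\le2\,\mathrm E\sup_t\sum_{i=1}^n\sigma_ih_i(t).\tag{13}$$

Third, we replace each $h_i(t)$ in the last sum by $\ell_ix_i't$, one index at a time. Condition on the data and on all signs except $\sigma_i$. Let $U(t)$ be the sum of the other $n-1$ terms, whether already replaced or not. By (11),

$$\begin{aligned}
2\,\mathrm E_{\sigma_i}\sup_t\left[U(t)+\sigma_ih_i(t)\right]
&=\sup_{t,w}\left[U(t)+U(w)+h_i(t)-h_i(w)\right]\\
&\le\sup_{t,w}\left[U(t)+U(w)+\ell_i|x_i'(t-w)|\right]\\
&=2\,\mathrm E_{\sigma_i}\sup_t\left[U(t)+\sigma_i\ell_ix_i't\right].
\end{aligned}$$

The last equality holds because the absolute value can be dropped by symmetry in $t$ and $w$. After $n$ replacements, (13) and (12) give

$$\mathrm E\sup_t\left[R_n(t)-\mathrm ER_n(t)\right]\le2\rho\,\mathrm E\left|\sum_{i=1}^n\sigma_i\ell_ix_i\right|\le2\rho\left(\sum_{i=1}^n\mathrm E\left[\ell_i^2\,|x_i|^2\right]\right)^{1/2}\le C\lambda^{1/2}\rho^{3/2}.$$

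The same argument applies to $-R_n$. Both one-sided suprema are non-negative because $R_n(0)=0$, so their sum is at least $S(\rho)$. This proves (9). ■
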